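\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rreg}{\mathcal{R}^{\mathrm{reg}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\title{Local Support Vector Machines:\\ Minimax Rates and the Limits of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ganti and Gray used stability to bound the excess local objective and the generalization gap of Local Linear Support Vector Machines (LLSVMs). We show how far both bounds can be improved. For the local objective we find the minimax rate and show that LLSVMs attain it. The conjectured dependence $1/\lambda$ on the regularization parameter is correct above a threshold, and for small $\lambda$ it becomes $\lambda^{-1/3}$. For the ordinary linear SVM with $n$ points in $\R^d$ the rate is $\min\{1/(n\lambda),(d/(n^2\lambda))^{1/3}\}$. The expected generalization gap admits no such improvement. With the Epanechnikov kernel of bandwidth $\sigma$, its worst case has the order $1/(n\lambda\sigma^d)$ of the stability constant in every fixed dimension $d\ge 25$. In particular, an LLSVM can solve its local problems to accuracy $O(n^{-1/3})$ while its training error tends to $0$ and its test error tends to $1$.
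\end{abstract}

\section{Introduction}
Let $S=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d.\ sample with $x_i\in\R^d$ and $y_i\in\{-1,+1\}$. A local SVM~\cite{zhang,blanzieri} labels a query point by training an SVM on the part of $S$ that lies near the query. Ganti and Gray~\cite{gg} expressed locality through a smoothing kernel of bandwidth $\sigma$, and analyzed the linear version, the LLSVM, with regularization parameter $\lambda$.

Their paper has two finite sample bounds. Theorem 8 of~\cite{gg} says that the solution at a query point minimizes the expected local objective up to $\tilde O(1/(\sqrt n\lambda\sigma^{2d}))$. The authors suggest that $\sqrt n$ can be replaced by $n$. They conjecture that $\sigma^{2d}$ can be replaced by $\sigma^d$, and that the factor $1/\lambda$ is optimal. Theorem 9 of~\cite{gg} bounds the gap between the test and training hinge loss of the whole classifier at the rate $1/\sqrt{n\lambda\sigma^d}$, which is said to be optimal. Neither statement comes with a lower bound.

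Stability arguments do not use the fact that a local fit has only $d+1$ parameters. One may therefore expect both bounds to be loose when $\lambda$ is small and each window holds many points. We show that the small number of parameters helps a great deal in the first problem, and need not help at all in the second. Our results are the following.

\begin{itemize}
\item Theorem~\ref{thm:main} (Section~\ref{sec:main}) gives a lower bound on the excess local objective of every estimator, and an upper bound for the LLSVM. They match up to absolute constants whenever the rate is below $1/\sqrt{\min\{d,\ln(en)\}}$. In fixed dimension they match, after truncation at the trivial rate, for all parameter values. This settles the conjecture. The rate $1/(n\lambda\sigma^d)$ holds under a bound on the local density, but in fixed dimension it is optimal only for $\lambda\gtrsim(n\sigma^d)^{-1/2}$.

\item Corollary~\ref{cor:svm} specializes this to the ordinary linear SVM. At the common choice $\lambda=1/n$, where the standard bound $O(1/(n\lambda))$ is vacuous, the minimax rate is $(d/n)^{1/3}$.

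\item Theorem~\ref{thm:gapupper} (Section~\ref{sec:gap}) shows that the rate $1/\sqrt{n\lambda\sigma^d}$ for the generalization gap is not optimal. Theorem~\ref{thm:gaplower} shows that the stability term $1/(n\lambda\sigma^d)$ cannot be improved, even in fixed dimension. The example has noiseless labels in the main range of parameters, and the overfitting comes from moving the window with the query.
\end{itemize}

\section{Formulation}
We take $\cX=\B(0,2)\subset\R^d$ and $0<\sigma\le1$. As in~\cite{gg}, $w\in\R^{d+1}$, and $\la w,x\ra$ stands for $\la w,\bar x\ra$ with $\bar x=(x,1)$. Let $L(t)=\max\{1-t,0\}$ and $\ell_w(x,y)=L(y\la w,x\ra)$. The LLSVM at $x_0$ is
\begin{equation}\label{eq:llsvm}
\hat w=\hat w(x_0)=\arg\min_w\ \frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell_w(x_i,y_i)K(x_i,x_0,\sigma),
\end{equation}
and it predicts the sign of $\la\hat w(x_0),x_0\ra$. The expected local objective is
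\[
\Rreg(w)=\frac\lambda2\|w\|^2+\E[\ell_w(x,y)K(x,x_0,\sigma)],
\]
and $w_*$ is its minimizer. We write $K_m$ for the supremum of the kernel. For the usual kernels of integral one, $K_m\asymp\sigma^{-d}$ in fixed dimension, although we never need this normalization. The stability of \eqref{eq:llsvm} is governed by
\[
\beta=\frac{K_m}{n\lambda}.
\]

\textbf{Related Work.} Sridharan et al.~\cite{sss} proved the dimension-free rate $O(1/(n\lambda))$ for regularized linear prediction with a Lipschitz loss. For \eqref{eq:llsvm} their result gives $O(K_m^2/(n\lambda))$. The order $1/(n\lambda)$ is optimal for general strongly convex stochastic optimization~\cite{abrw}, but that says little about a particular loss. Shamir~\cite{shamir} found the minimax rate for norm-bounded prediction with the squared loss. Hazan et al.~\cite{hkl} proved lower bounds for the logistic loss in low dimension by setting a frequent short feature vector against a rare long one, and our lower bound uses the same device. We know of no earlier statement of the cube-root rate for the regularized hinge loss.

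Hable~\cite{hable} proved universal consistency for a nearest neighbour version of local SVMs. SVMs trained on a prescribed family of regions are studied in~\cite{ms,bs,kohler}. These papers bound the risk from above and do not address the optimality questions of~\cite{gg}. The stability bounds of Bousquet and Elisseeff~\cite{be} were sharpened in~\cite{fv,bkz}. Lower bounds for uniformly stable learning are given in~\cite{liulu,nn}, using algorithms designed for the purpose. In Theorem~\ref{thm:gaplower} the algorithm and the dimension are fixed, and only the distribution is chosen.

\textbf{Notation.} The letters $c,C$ denote positive absolute constants whose values may change. The norm $\|\cdot\|$ is Euclidean, or the operator norm for matrices. The \emph{window} is the closed ball $\B(x_0,\sigma)$. We put $\kappa(x)=K(x,x_0,\sigma)/K_m$ and $\Lambda=\min\{d,\ln(en)\}$. With $u=(x-x_0)/\sigma$ we write
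\[
\la w,x\ra=t(w)+\la v(w),u\ra,\qquad t(w)=\la w,x_0\ra,\qquad v(w)=\sigma(w_1,\dots,w_d).
\]
Thus $t(w)$ is the value of the fit at the centre, and $v(w)$ is its slope across the window.

\section{The Minimax Rate for the Local Objective}\label{sec:main}
Fix $x_0$ with $\|x_0\|\le1$. We make three assumptions.
\begin{itemize}
\item A0: The marginal distribution of $x$ has a density on $\cX$.
\item A1: The kernel takes values in $[0,K_m]$, vanishes outside the window, and is at least $K_m/2$ on $\B(x_0,\sigma/2)$. The rectangular, triangular and Epanechnikov kernels qualify.
\item A2: $\E K(x,x_0,\sigma)\le p$, where $K_m/n\le p\le K_m$. For a kernel of integral one this holds if the density is at most $p$. The choice $p=K_m$ imposes no restriction.
\end{itemize}
The effective number of points in the window is $N=np/K_m\in[1,n]$. Define
\[
\cE(w)=\frac{\Rreg(w)-\Rreg(w_*)}{p},\qquad
\rho=\frac{d\sigma^2\beta}{N},\qquad
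\Phi=\min\Big\{\beta,\frac1{\sqrt N}\Big\}+\min\big\{\sigma^2\beta,\ \rho^{1/3}\big\}.
\]
Since $\cE(0)\le1$, only rates below $1$ are of interest.

\begin{theorem}\label{thm:main}
Let the kernel satisfy A1, and let $n,d\ge1$ and $\lambda>0$.
\begin{itemize}
\item[(a)] For every distribution satisfying A0 and A2, and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\min\{1,\cE(\hat w)\}\le C\,(\Phi+\Lambda\Phi^3)\ln^2(e/\delta).
\]
\item[(b)] For every estimator $\tilde w=\tilde w(S)$ there is a distribution satisfying A0 and A2 under which, with probability at least $1/8$,
\[
\cE(\tilde w)\ge c\min\{1,\Phi\}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:svm}
Consider the ordinary SVM objective $\frac\lambda2\|w\|^2+\E\ell_w$ for distributions on the unit ball of $\R^d$, and let $\cE$ be its excess over the minimum. Then (a) and (b) hold with
\[
\Phi=\min\Big\{\frac1{n\lambda},\ \Big(\frac d{n^2\lambda}\Big)^{1/3}\Big\}.
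\]
\end{corollary}

\subsection{Discussion of Theorem~\ref{thm:main}}
At constant confidence the two bounds agree up to an absolute constant when $\Phi\le\Lambda^{-1/2}$. Otherwise they differ by at most $C\Lambda^{1/3}$, which is a constant in fixed dimension. For fixed $d$ and $p=1$ we have $N\asymp n\sigma^d$, and the minimax rate has three phases.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c}
regularization & minimax rate\\\hline
$\lambda\ge N^{-1/2}$ & $1/(N\lambda)$\\
$\sigma^2N^{-1/2}\le\lambda\le N^{-1/2}$ & $N^{-1/2}$\\
$\sigma^2N^{-2}\le\lambda\le\sigma^2N^{-1/2}$ & $\big(\sigma^2/(N^2\lambda)\big)^{1/3}$
\end{tabular}
\end{center}
The first row is the rate conjectured in~\cite{gg}. In the second row the value at the centre is limited by the margin rather than by the penalty, so $\lambda$ disappears. In the third row the error in the slope dominates. For $\lambda\le1$ the rate tends to zero exactly when $n\sigma^d\to\infty$ and $n^2\lambda\sigma^{2d-2}\to\infty$. The bound of~\cite{gg} needs $n\lambda^2\sigma^{4d}\to\infty$.

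The improvement from $\sigma^{-2d}$ to $\sigma^{-d}$ does depend on A2. If $p=K_m$ and $\beta\le n^{-1/2}$, then the unnormalized rate is $p\Phi\asymp1/(n\lambda\sigma^{2d})$.

\subsection{Overview of the Proof of Theorem~\ref{thm:main}}
For the upper bound we localize around $w_*$ in the usual way~\cite{bbm,sss}. A near-minimizer is close to $w_*$ in Euclidean norm because of the penalty. Lemma~\ref{lem:structure} shows that its loss is also close to that of $w_*$ in $L_1$. More precisely, the difference of the losses is a linear function of bounded $L_1$ norm plus a nonnegative remainder whose mean is at most the excess objective.

We therefore need the Gaussian width of a set with one $\ell_2$ constraint and one $\ell_1$ constraint. Lemma~\ref{lem:linear} bounds it for linear functions with no logarithmic loss, and this gives the factor $d^{1/3}$. Its proof by repeated truncation is in the spirit of Lyubarskii and Vershynin~\cite{lv}. Lemma~\ref{lem:nonlinear} is a weaker bound for nonlinear functions, which suffices for the small remainder. Lemma~\ref{lem:process} turns both into bounds on empirical processes. The lower bound uses the methods of Le Cam and Assouad~\cite{tsybakov}.

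We use symmetrization, the contraction principle, Gaussian concentration and Dudley's entropy bound in their standard forms~\cite{lt}. Below, $G$ is a standard Gaussian vector in $\R^n$.

\begin{lemma}\label{lem:linear}
Let $A$ be an $n\times d$ matrix whose rows $a_i$ have norm at most $1$. For all $R,U>0$,
\[
\E\sup\{\la A\theta,G\ra:\ \|\theta\|\le R,\ \|A\theta\|_1\le U\}\le6\sqrt{UR\sqrt d}.
\]
\end{lemma}
\begin{proof}
Let $\tau_j=2^j\tau_0$ with $\tau_0>0$, and put $H_j=A(A^TA+\tau_j^2I)^{-1}A^T$. Let $q_{ji}$ be the norm of the $i$th row of $H_j$. The singular value decomposition of $A$ and the inequality $s/(s^2+\tau^2)\le1/(2\tau)$ give
\[
\|H_j\|\le1,\qquad\sum_iq_{ji}^2\le d,\qquad q_{ji}\le\frac1{2\tau_j},\qquad\|A^T(I-H_j)\|\le\frac{\tau_j}2.
\]
Let $r_0$ be the projection of $G$ on the range of $A$. Obtain $r_{j+1}$ from $H_jr_j$ by replacing each coordinate $h$ with $\mathrm{sgn}(h)(|h|-s_j)_+$, where $s_j=(j+1)/\tau_j$.

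By induction, each $r_j$ is an odd $1$-Lipschitz function of $G$. The $i$th coordinate $h$ of $H_jr_j$ is thus centered and $q_{ji}$-Lipschitz, so $\Pr(|h|>s)\le2\exp(-s^2/(2q_{ji}^2))$. Integrating this tail bound,
\[
\E(|h|-s_j)_+^2\le4q_{ji}^2\exp\big(-s_j^2/(2q_{ji}^2)\big)\le4q_{ji}^2e^{-2(j+1)^2}.
\]
Hence $\E\|r_j\|\le2\sqrt d\,e^{-j^2}$ for every $j\ge0$. For admissible $\theta$,
\[
\la A\theta,r_j-r_{j+1}\ra=\la\theta,A^T(I-H_j)r_j\ra+\la A\theta,H_jr_j-r_{j+1}\ra\le\frac{R\tau_j}2\|r_j\|+Us_j.
\]
We have $\la A\theta,G\ra=\la A\theta,r_0\ra$, and $r_j\to0$ almost surely. Summing over $j$ bounds the expected supremum by
\[
R\tau_0\sqrt d\sum_{j\ge0}2^je^{-j^2}+\frac U{\tau_0}\sum_{j\ge0}\frac{j+1}{2^j}\le2R\tau_0\sqrt d+\frac{4U}{\tau_0}.
\]
Optimizing $\tau_0$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:nonlinear}
In the same setting let $\phi_1,\dots,\phi_n$ be $1$-Lipschitz with $\phi_i(0)=0$. Let $V$ consist of the vectors $(\phi_i(\la a_i,\theta\ra))_{i\le n}$ with $\|\theta\|\le R$ whose $\ell_1$ norm is at most $U$. Then
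\[
\E\sup_{h\in V}\la h,G\ra\le C\sqrt{UR\sqrt{d\Lambda}}.
\]
\end{lemma}
\begin{proof}
Put $\|\theta\|_A=\max_i|\la a_i,\theta\ra|$. A standard Gaussian $G'\in\R^d$ has $\E\|G'\|_A\le C\sqrt\Lambda$. Let $H(s)$ be the logarithm of the number of $\|\cdot\|_A$-balls of radius $s$ needed to cover $\{\|\theta\|\le R\}$. The dual Sudakov inequality~\cite[Section 3.3]{lt} states that $H(s)\le C(R\,\E\|G'\|_A/s)^2$. With $s_0=R\sqrt{\Lambda/d}$ this gives $H(s)\le Cd(s_0/s)^2$.

For $s<s_0$, cover each ball of radius $s_0$ by at most $(3s_0/s)^d$ balls of radius $s$. This gives $H(s)\le Cd\ln(3s_0/s)$.

Two elements of $V$ whose parameters lie in one ball of radius $s$ differ by at most $2s$ in $\ell_\infty$ and $2U$ in $\ell_1$. They therefore differ by at most $2\sqrt{sU}$ in $\ell_2$. Dudley's bound is then at most $C\sqrt U\int_0^\infty\sqrt{H(s)/s}\,ds\le C\sqrt{Uds_0}$.
\end{proof}

\begin{lemma}\label{lem:process}
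Let $z_1,\dots,z_n$ be i.i.d. Let $h_\theta(z)=\phi_z(\la a(z),\theta\ra)$, where $a(z)\in\R^{d+1}$, $\|a(z)\|\le1$, and $\phi_z$ is $1$-Lipschitz with $\phi_z(0)=0$. Let $\Theta=\{\theta:\|\theta\|\le R,\ n\E|h_\theta|\le U\}$. Then
\[
\E\sup_{\theta\in\Theta}\Big|\sum_i(h_\theta(z_i)-\E h_\theta)\Big|\le C(\sqrt{U\Gamma}+\Gamma)
\]
with $\Gamma=R\sqrt{d\Lambda}$. If every $\phi_z$ is the identity, this holds with $\Gamma=R\sqrt d$.
\end{lemma}
\begin{proof}
Let $\mathfrak R=\E\sup_\Theta|\sum_i\varepsilon_ih_\theta(z_i)|$ with independent random signs $\varepsilon_i$, and let $\hat U=\sup_\Theta\sum_i|h_\theta(z_i)|$. Condition on the sample, compare signs with Gaussians, and apply Lemma~\ref{lem:linear} or~\ref{lem:nonlinear}. Since $0\in\Theta$, the absolute value costs a factor of at most $2$. We get $\mathfrak R\le C\sqrt{\Gamma\,\E\hat U}$. Symmetrization and contraction give $\E\hat U\le U+C\mathfrak R$. Thus $\mathfrak R\le C(\sqrt{U\Gamma}+\Gamma)$, and one more symmetrization proves the claim.
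\end{proof}

The next lemma holds for every centre $x_0\in\cX$, and will also be used in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:centre}
Both $w=\hat w$ and $w=w_*$ satisfy $|t(w)|\le1+\|v(w)\|$.
\end{lemma}
\begin{proof}
Otherwise the minimum of $|\la w,x\ra|$ over the window exceeds $1$. Multiplying $w$ by a number slightly below $1$ then increases no loss in the window and strictly decreases the penalty.
\end{proof}

Define $Qh=\frac nN\E[\kappa h]$ and $Q_nh=\frac1N\sum_i\kappa(x_i)h(x_i,y_i)$. Then $Q1\le1$ and
\[
F(w):=\frac{\Rreg(w)}p=\frac{\|w\|^2}{2\beta N}+Q\ell_w.
\]
The vector $\hat w$ minimizes the same expression with $Q_n$ in place of $Q$. By optimality of $w_*$ there is a measurable $\alpha(x,y)\in[0,1]$ such that
\begin{equation}\label{eq:kkt}
\frac{w_*}{\beta N}=Q[\alpha y\bar x],\qquad\ell_{w_*}=\alpha\,(1-y\la w_*,x\ra).
\end{equation}
Put $a=Q\alpha\le1$. Taking the inner product of the first identity with $w_*$ gives
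\begin{equation}\label{eq:a}
\frac{\|w_*\|^2}{\beta N}+Q\ell_{w_*}=a.
\end{equation}

\begin{lemma}\label{lem:structure}
Let $\cE(w)\le\epsilon$, $\Delta=w-w_*$ and $g(x)=\la\Delta,x\ra$. Then $\ell_w-\ell_{w_*}=-\alpha yg+D_w$ with $D_w\ge0$, and
\[
\|\Delta\|^2\le2\beta N\epsilon,\qquad QD_w\le\epsilon,\qquad Q[\alpha|g|]\le3(a+\epsilon).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:kkt} the decomposition holds with
\[
D_w=(1-\alpha)(1-y\la w,x\ra)_++\alpha(y\la w,x\ra-1)_+,
\]
and $\cE(w)=\|\Delta\|^2/(2\beta N)+QD_w$. This proves the first two bounds. Next, $\alpha(yg)_+\le D_w+\ell_{w_*}$, so $Q[\alpha(yg)_+]\le\epsilon+a$ by \eqref{eq:a}. Also
\[
|Q[\alpha yg]|=\frac{|\la w_*,\Delta\ra|}{\beta N}\le\sqrt{2a\epsilon}\le a+\epsilon.
\]
The third bound follows from $|g|=2(yg)_+-yg$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}(a).}
Let $L_\delta=\ln(e/\delta)$ and $\epsilon=C_0L_\delta^2(\Phi+\Lambda\Phi^3)$, where $C_0$ is a large absolute constant. We may assume $\epsilon\le1$. Put
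\[
B=\sqrt{2\sigma^2\beta N\epsilon},\qquad T=\min\{6,2\sqrt{\beta N\epsilon}\},\qquad R=8\max\{T,B\}.
\]

\emph{Step 1: localization.} Suppose $\cE(\hat w)>\epsilon$. Choose $w$ on the segment from $w_*$ to $\hat w$ with $\cE(w)=\epsilon$. By convexity its empirical objective is at most that of $w_*$, so
\begin{equation}\label{eq:basic}
(Q-Q_n)(\ell_w-\ell_{w_*})\ge\epsilon.
\end{equation}
Lemma~\ref{lem:structure} gives $\|v(\Delta)\|\le B$ and $|t(\Delta)|\le2\sqrt{\beta N\epsilon}$. We claim that also $|t(\Delta)|\le6+3B$.

If $a\ge\epsilon$, the claim follows from $a(|t(\Delta)|-B)\le Q[\alpha|g|]\le6a$. If $a<\epsilon$, then $\|v(w_*)\|\le B$ by \eqref{eq:a}, and Lemma~\ref{lem:centre} gives
\[
|t(\hat w-w_*)|\le2+2B+\|v(\hat w-w_*)\|.
\]
Since $\Delta$ is $\hat w-w_*$ times a number in $(0,1]$, we obtain $|t(\Delta)|\le2+3B$. This proves the claim.

Hence $|t(\Delta)|\le T+3B$, and $\theta(w):=\sqrt2\,(v(\Delta),t(\Delta))$ has norm at most $R$. On the window $g=\la\theta(w),\tilde u\ra$, where $\tilde u=(u,1)/\sqrt2$ has norm at most $1$. Set $\tilde u=0$ outside the window. By \eqref{eq:basic} it suffices to show that, with probability at least $1-\delta$,
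\[
Z:=\sup\{(Q-Q_n)(\ell_w-\ell_{w_*}):\ \cE(w)\le\epsilon,\ \|\theta(w)\|\le R\}<\epsilon.
\]

\emph{Step 2: the mean of $Z$.} The function $\kappa(\ell_w-\ell_{w_*})$ is a $1$-Lipschitz function of $\kappa g$ that vanishes at zero, and $n\E\kappa^2\le N$. Symmetrization and contraction give $\E Z\le CR/\sqrt N$.

For a second bound, use the decomposition in Lemma~\ref{lem:structure}. Apply the linear case of Lemma~\ref{lem:process} to $\kappa\alpha yg$ with $U=6N$. Apply the general case to $\kappa D_w$, which is a $1$-Lipschitz function of $g$ vanishing at zero, with $U=\epsilon N$. This gives
\[
\E Z\le C\Bigg(\sqrt{\frac{R\sqrt d}N}+\sqrt{\frac{\epsilon R\sqrt{d\Lambda}}N}+\frac{R\sqrt{d\Lambda}}N\Bigg).
\]

\emph{Step 3: concentration.} The functions $h=\kappa(\ell_w-\ell_{w_*})$ in the supremum satisfy $|h|\le R$. By Lemma~\ref{lem:structure} they also satisfy $n\E h^2\le N\min\{R^2,7R\}$. Talagrand's inequality in Bousquet's form~\cite{bousquet} gives, with probability at least $1-\delta$,
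\[
Z\le2\E Z+C\sqrt{\min\{R^2,R\}L_\delta/N}+CRL_\delta/N.
\]
Assume this event. If $R=8T$, the first bound of Step 2 yields
\[
\frac Z\epsilon\le CL_\delta\min\Big\{\frac1{\epsilon\sqrt N},\sqrt{\frac\beta\epsilon}\Big\}\le\frac C{\sqrt{C_0}}.
\]
If $R=8B$, then $R/\sqrt N\asymp\sqrt{\sigma^2\beta\epsilon}$ and $R\sqrt d/N\asymp\sqrt{\rho\epsilon}$. The two bounds of Step 2 yield
\[
\frac Z\epsilon\le C\min\Bigg\{\Big(\frac{L_\delta^2\sigma^2\beta}\epsilon\Big)^{1/2},\ \Big(\frac{L_\delta^2\rho}{\epsilon^3}\Big)^{1/4}+\Big(\frac{\Lambda\rho}\epsilon\Big)^{1/4}+\Big(\frac{L_\delta^2\Lambda\rho}\epsilon\Big)^{1/2}\Bigg\}.
\]
By the definition of $\Phi$, either $\epsilon\ge C_0L_\delta^2\sigma^2\beta$ or $\epsilon\ge C_0L_\delta^2(\rho^{1/3}+\Lambda\rho)$. In every case $Z/\epsilon\le CC_0^{-1/4}$, which is below $1$ for large $C_0$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}(b).}
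Let $\kappa_0\in[1/2,1]$ be the infimum of $\kappa$ on $\B(x_0,\sigma/2)$. Given a distribution $\nu$ on $\B(x_0,\sigma/2)\times\{\pm1\}$ with a density, define $P_\nu$ as follows. With probability $N/n$ draw $(x,y)$ from $\nu$, and keep it with probability $\kappa_0/\kappa(x)$. In all other cases output a point from a fixed distribution with a density, supported outside the window.

Then $P_\nu$ satisfies A0 and A2, and $Q=\kappa_0\nu$. By data processing, $\mathrm{KL}(P_\nu^n\|P_{\nu'}^n)\le N\chi^2(\nu\|\nu')$. Pinsker's inequality therefore gives
\begin{equation}\label{eq:tv}
\chi^2(\nu\|\nu')\le\frac1{2N}\quad\Longrightarrow\quad\mathrm{TV}(P_\nu^n,P_{\nu'}^n)\le\frac12.
\end{equation}
It suffices to treat the two terms of $\Phi$ separately.

\emph{Step 1: the first term.} Let $\epsilon=1/(4\sqrt N)$. For $s=\pm1$ let $\nu_s$ have $x$ uniform, and $y$ independent of $x$ with mean $s\epsilon$. Their $\chi^2$ divergence is $4\epsilon^2/(1-\epsilon^2)\le1/(2N)$.

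Since $L(t)+L(-t)\ge2$, the two objectives satisfy $F_+(w)+F_-(w)\ge2\kappa_0$ for all $w$. The constant function $sr$ with $r=\min\{1,\epsilon\beta N/2\}$ shows that
\[
\min F_s\le\kappa_0(1-\epsilon r)+\frac{r^2}{2\beta N}\le\kappa_0-\frac{\epsilon r}4.
\]
So every $w$ has excess at least $\epsilon r/4\ge c\min\{\beta,N^{-1/2}\}$ under one of the two distributions. By \eqref{eq:tv}, under one of them $\tilde w$ has such an excess with probability at least $1/4$.

\emph{Step 2: the second term.} Now let $\epsilon=10^{-6}\min\{1,\sigma^2\beta,\rho^{1/3}\}$. If $N\epsilon^2<1$, then $\epsilon\le\min\{\beta,N^{-1/2}\}$ and Step 1 suffices. Otherwise set
\[
m=\min\{d,\lfloor N\epsilon^2\rfloor\},\qquad\gamma=\frac m{6N\epsilon^2}\le\frac16.
\]
For $s\in\{\pm1\}^m$ define $\nu_s$ as follows. Draw $j$ uniformly from $\{1,\dots,m\}$, and let
\[
z=\begin{cases}\gamma e_j&\text{with probability }1/4,\\-e_j&\text{with probability }\gamma(1+\epsilon s_j)/4,\\0&\text{otherwise.}\end{cases}
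\]
Independently draw a fair sign $y$ and a vector $\zeta$ uniform on a very small ball about the origin. Put $x=x_0+\sigma(yz+\zeta)/4$. If $s$ and $s'$ differ in one coordinate, then
\[
\chi^2(\nu_s\|\nu_{s'})\le\frac{(\gamma\epsilon/2)^2}m\Big(\frac8\gamma+\frac83\Big)\le\frac{3\gamma\epsilon^2}m=\frac1{2N}.
\]

Write $b=v(w)/4$. Jensen's inequality over $y$ and $\zeta$ gives
\[
\nu_s\ell_w\ge\E L(\la b,z\ra)=\Pr(z=0)+\frac1{4m}\sum_{j\le m}\big[(1-\gamma b_j)_++\gamma(1+\epsilon s_j)(1+b_j)_+\big].
\]
The $j$th bracket is affine on $I=[-1,1/\gamma]$ with slope $\gamma\epsilon s_j$, and it does not increase when $b_j$ is projected on $I$. It is minimized at $b_j^s=-1$ if $s_j=1$, and at $b_j^s=1/\gamma$ if $s_j=-1$.

Set $b^s_j=0$ for $j>m$, and let $w^s$ have $t(w^s)=0$ and $v(w^s)=4b^s$. Then $\|w^s\|^2\le32m/(\sigma\gamma)^2$. Using $m\ge\frac12\min\{d,N\epsilon^2\}$, its penalty is
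\[
\frac{\|w^s\|^2}{2\beta N}\le\frac{576N\epsilon^4}{\sigma^2\beta m}\le1152\,\epsilon\max\Big\{\frac{\epsilon^3}\rho,\frac\epsilon{\sigma^2\beta}\Big\}\le\frac\epsilon{800}.
\]
Take the ball carrying $\zeta$ so small that Jensen's inequality loses at most $\epsilon/800$ at every $w^s$. Let $\tilde b_j$ be the projection of $v_j(\tilde w)/4$ on $I$. Comparing $\tilde w$ with $w^s$, and dropping the penalty of $\tilde w$, we get
\[
\cE(\tilde w)\ge\frac\epsilon8X-\frac\epsilon{400},\qquad\text{where}\quad X=\frac1m\sum_{j\le m}\frac{|\tilde b_j-b_j^s|}{|I|}\in[0,1].
\]
Draw $s$ uniformly. The distances from $\tilde b_j$ to the two ends of $I$ add up to $|I|$, so \eqref{eq:tv} gives $\E X\ge1/4$. Thus for some $s$ we have $X\ge1/8$ with probability at least $1/8$. On that event $\cE(\tilde w)\ge\epsilon/100$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:svm}.}
Take $x_0=0$, $\sigma=1$, $K=1$ on the unit ball, and $p=1$. Then $N=n$ and $\kappa_0=1$, so the distributions $P_\nu$ put no mass outside the unit ball. The proof of (a) did not use A0. Finally $\min\{\beta,n^{-1/2}\}\le(\beta/n)^{1/3}\le\rho^{1/3}$, so the second term of $\Phi$ dominates the first. \qed

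\section{The Generalization Gap}\label{sec:gap}
We now let the window move. Write $f_S(x)=\la\hat w(x),x\ra$, and define
\[
\gap(S)=\E[L(yf_S(x))\mid S]-\frac1n\sum_{i=1}^nL(y_if_S(x_i)).
\]
For $1/n\le\beta\le1$ and constant confidence, the bound on this quantity in~\cite[Theorem 9]{gg} has order $\sqrt\beta$. Lemma~\ref{lem:centre} and known stability results give the following.

\begin{theorem}\label{thm:gapupper}
If A1 holds at every centre, then for every distribution on $\cX\times\{\pm1\}$,
\[
\E\,\gap(S)\le10\beta,\qquad\big(\E\,\gap(S)^2\big)^{1/2}\le40\beta+3\sigma\sqrt\beta+\frac4{\sqrt n}.
\]
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:gapupper}.} If $\sigma\to0$, $\beta\to0$ and $\lambda$ stays bounded, then $n\beta\to\infty$ and the second bound is $o(\sqrt\beta)$. So the rate $1/\sqrt{n\lambda\sigma^d}$ is not optimal. The harder question is whether $\beta$ itself can be reduced in fixed dimension, as it was in Theorem~\ref{thm:main}. We answer it for the following kernels.
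\begin{itemize}
\item A3: $K(x,x_0,\sigma)=K_m\,k(\|x-x_0\|/\sigma)$, where $k$ is continuous, $1-s\le k(s)\le1$ on $[0,1]$, and $k=0$ on $[1,\infty)$. This implies A1, and covers the Epanechnikov and triangular kernels.
\end{itemize}

\begin{theorem}\label{thm:gaplower}
Let $d\ge25$ and assume A3. For every $\epsilon>0$ there is an $n_0$ with the following property. Whenever $n\ge n_0$, $n\sigma^d\ge1$ and $\beta\le1/16$, some distribution satisfying A0 has
\[
\E\,\gap(S)\ge(1-\epsilon)\beta.
\]
If $\beta=1/16$, the distribution can be chosen so that, in addition, its Bayes error is zero, the expected $0$--$1$ training error of the LLSVM is at most $\epsilon$, and the expected $0$--$1$ test error is at least $1-\epsilon$.
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:gaplower}.} In this range the worst expected gap has exact order $1/(n\lambda\sigma^d)$, jointly in $n$, $\lambda$ and $\sigma$. The same is true of the root mean square gap when $\beta\ge\max\{\sigma^2,n^{-1/2}\}$.

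To compare with Theorem~\ref{thm:main}, fix $d$ and $\sigma$ and take $\lambda=16K_m/n$. At each $x_0$ in the unit ball, the local objective is then minimized up to $O(n^{-1/3})$ in probability, uniformly over distributions. Yet the classifier can be right on almost all training points and wrong on almost all test points. There is no contradiction, because the local objective averages over the window, while the prediction uses only its centre.

\section{Proofs of Theorems~\ref{thm:gapupper} and~\ref{thm:gaplower}}\label{sec:proofs}
Let $(x',y')$ be an independent test point, and let $S'$ be $S$ with its first point replaced by $(x',y')$. By exchangeability,
\begin{equation}\label{eq:swap}
\E\,\gap(S)=\E\big[L(y'f_S(x'))-L(y'f_{S'}(x'))\big].
\end{equation}
After multiplication by $n/K_m$, the objective in \eqref{eq:llsvm} is $\|w\|^2/(2\beta)+\sum_i\kappa(x_i)\ell_w(x_i,y_i)$. Each summand is $\sqrt5$-Lipschitz. By strong convexity, replacing one point moves the minimizer by at most $2\sqrt5\beta$, as in~\cite{be,gg}. Hence
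\begin{equation}\label{eq:stab}
\sup_{x\in\cX}|f_S(x)-f_{S'}(x)|\le10\beta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gapupper}]
The first bound follows from \eqref{eq:swap} and \eqref{eq:stab}. Comparison with $w=0$ gives $\|\hat w(x)\|^2\le2n\beta$. By Lemma~\ref{lem:centre}, the loss $L(yf_S(x))$ is then at most $H=2+\sigma\sqrt{2n\beta}$.

Feldman and Vondr\'ak~\cite{fv} proved that if a loss takes values in $[0,H]$, and changes by at most $\gamma$ when one training point is replaced, then the gap has second moment at most $16\gamma^2+2H^2/n$. Take $\gamma=10\beta$.
\end{proof}

For the lower bound we put almost all of the mass on positive points in convex position, which we call \emph{sites}. A few further points, the \emph{anchors}, lie at the edges of the windows. The anchors visible from a site produce a steep fit that puts every other site beyond the margin. Each anchor occurs many times with a tiny weight, so their total effect is almost deterministic. The other sites then have no influence on the fit, while a training point at the query itself has its full influence.

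\begin{proof}[Proof of Theorem~\ref{thm:gaplower}]
We construct distributions with finite support. Since $k$ is continuous and the objective is strongly convex, $f_S(x)$ is continuous in $(S,x)$. For fixed parameters, spreading each atom over a small enough ball therefore gives A0, with an arbitrarily small loss in each conclusion. All limits below are as $n\to\infty$, uniformly over the allowed $\sigma$ and $\beta$.

We use the coordinates $u=x/\sigma$. Fix a query, and write $k_i\in[0,1]$ for the weight $\kappa(x_i)$ that it gives to the $i$th point. For a set $\mathcal A$ of indices consider
\begin{equation}\label{eq:rep}
f(u)=\beta\sum_{i\in\mathcal A}k_iy_i\,(1+\sigma^2\la u_i,u\ra).
\end{equation}
Suppose that $y_if(u_i)<1$ for $i\in\mathcal A$, and that $y_if(u_i)>1$ for all other $i$ with $k_i>0$. Then the gradient of the objective vanishes at $f$, so $f$ is the local fit.

\emph{Step 1: small $\beta$.} Suppose $\beta<n^{-2/3}$. Put all the mass at the origin, with fair labels. Then $\beta\sum_iy_i\to0$ in probability. With probability tending to one, \eqref{eq:rep} with all indices gives the fit for both $S$ and $S'$. The difference in \eqref{eq:swap} then equals $\beta(1-y'y_1)$, which has mean $\beta$. By \eqref{eq:stab} the exceptional event contributes $o(\beta)$. From now on let $\beta\ge n^{-2/3}$.

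\emph{Step 2: the sites.} Let $J=\lceil(n\beta)^{1/11}\rceil$, so that $J\to\infty$. Since $\sigma^{-1}\le n^{1/25}$ and $n^{1/3}\le n\beta\le n$,
\begin{equation}\label{eq:small}
\frac{n\beta}{J^{12}}\le\frac1J,\qquad
\frac{J^7}{n\beta\sigma^2}\le Cn^{\frac2{25}-\frac4{33}},\qquad
\frac{J^9}{n\sigma^4}\le Cn^{\frac4{25}-\frac2{11}}.
\end{equation}
Both exponents are negative.

Choose twelve mutually orthogonal planes through the origin of $\R^d$, and a unit vector $e$ orthogonal to all of them. Let $\Theta_j$ be a set of $J$ equally spaced unit vectors in the $j$th plane. Put $\omega=1-\cos(2\pi/J)\asymp J^{-2}$ and $\gamma=\omega/100$. For $\theta\in\Theta_1\times\dots\times\Theta_{12}$ define a site, with label $+1$, and a target function by
\[
\xi_\theta=\frac1{24}\sum_{j=1}^{12}\theta_j,\qquad
f_\theta(u)=\frac1{2\gamma}\Big(\frac12-\sum_{j=1}^{12}\la\theta_j,u\ra\Big)-\frac\beta2.
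\]
Then
\begin{equation}\label{eq:sites}
f_\theta(\xi_\theta)=-\frac\beta2,\qquad f_\theta(\xi_{\theta'})\ge\frac\omega{48\gamma}-\frac\beta2>2\quad\text{for }\theta'\ne\theta.
\end{equation}

\emph{Step 3: the anchors.} Define $W_+$ and $W_-$ by
\begin{equation}\label{eq:W}
12\beta(W_+-W_-)=\frac1{4\gamma}-\frac\beta2,\qquad
W_++W_-=\frac1{2\beta\sigma^2\gamma^2}+\frac{W_+-W_-}{2\gamma}.
\end{equation}
For large $n$ both are positive and of order $J^4/(\beta\sigma^2)$. Let
\[
\mu=\frac{12J(W_++W_-)\ln n}n\asymp\frac{J^5\ln n}{n\beta\sigma^2}.
\]
By \eqref{eq:small}, $\mu=o(\omega)$. By A3 there is an $s\in[1-\mu,1]$ with $k(s)=\mu$.

For each $\vartheta\in\bigcup_j\Theta_j$ and each $y=\pm1$, place two anchors with label $y$ at
\[
(\tfrac12-y\gamma)\vartheta\pm h_ye.
\]
If $\vartheta\in\Theta_j$, their squared distance from $\xi_\theta$ is
\[
(\tfrac12-y\gamma)^2+h_y^2+\tfrac1{48}-\tfrac1{12}(\tfrac12-y\gamma)\la\vartheta,\theta_j\ra.
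\]
Choose $h_y>0$ so that this equals $s^2$ when $\vartheta=\theta_j$. Then $h_y^2\to37/48$, and all anchors lie in the interior of $\cX$. When $\vartheta\ne\theta_j$ the squared distance is at least $1-2\mu+\omega/25>1$.

So exactly $48$ anchors are visible from $\xi_\theta$, each with weight $\mu$. At a visible anchor $(u,y)$,
\begin{equation}\label{eq:anchors}
yf_\theta(u)=\tfrac12-\tfrac12y\beta\le\tfrac{17}{32}.
\end{equation}
Give each anchor of label $y$ the probability $W_y/(2n\mu)$. The anchors then have total probability $1/\ln n$. Spread the remaining probability equally over the $J^{12}$ sites. All atoms are distinct, so the Bayes error is zero.

\emph{Step 4: the fit at a site.} With probability tending to one the test point is a site. Condition on its being $\xi_\theta$. Let $\tilde f_S$ be the function \eqref{eq:rep} in which $\mathcal A$ consists of the sample points at visible anchors or at $\xi_\theta$. The components along $e$ cancel in expectation, so the anchors contribute on average
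\[
\beta\sum_{j=1}^{12}\sum_{y=\pm1}yW_y\big(1+\sigma^2(\tfrac12-y\gamma)\la\theta_j,u\ra\big)=f_\theta(u),
\]
where the equality is \eqref{eq:W}.

The coefficient of a visible anchor in \eqref{eq:rep} is $\beta\mu$ times a binomial count. By \eqref{eq:small} its variance is at most
\[
\frac{\beta^2\mu W_y}2\le\frac{CJ^9\ln n}{n\sigma^4}\to0.
\]
The coefficient of $\xi_\theta$ is nonnegative, with mean at most $n\beta/J^{12}\to0$. Hence $\sup_{\|u\|\le2}|\tilde f_S(u)-f_\theta(u)|\to0$ in probability.

With probability tending to one, the first point of $S$ is a site other than $\xi_\theta$. In that case
\[
\tilde f_{S'}(u)=\tilde f_S(u)+\beta(1+\sigma^2\la\xi_\theta,u\ra),
\]
and the added term has absolute value at most $2\beta\le1/8$ for $\|u\|\le2$. By \eqref{eq:sites} and \eqref{eq:anchors}, with probability tending to one both functions have margin below $1$ at $\xi_\theta$ and at the visible anchors, and margin above $1$ at all other sites. They are then the local fits for $S$ and $S'$.

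On this event the difference in \eqref{eq:swap} is $\beta(1+\sigma^2\|\xi_\theta\|^2)\ge\beta$. Off it, the difference is at least $-10\beta$ by \eqref{eq:stab}. Thus $\E\,\gap(S)\ge(1-o(1))\beta$.

Finally let $\beta=1/16$. Then $y'f_S(x')\to-1/32$ and $y'f_{S'}(x')\ge1/32-o(1)$ in probability. The first statement says that the expected test error tends to $1$. By exchangeability, the second says that the expected training error tends to $0$.
\end{proof}

\section{Discussion and Open Problems}
The two stability bounds of~\cite{gg} have different limits. For a fixed window, finite dimension replaces $1/\lambda$ by $\lambda^{-1/3}$ under weak regularization, and no estimator does better. For a moving window, the stability constant is the true worst-case order of the expected gap.

All our hard distributions depend on $n$, as is usual for worst-case bounds. Those behind the cube-root phase and Theorem~\ref{thm:gaplower} also have very large densities, so a pointwise bound on the density may allow faster rates. We do not know whether the term $\Lambda\Phi^3$ in Theorem~\ref{thm:main} or the term $\sigma\sqrt\beta$ in Theorem~\ref{thm:gapupper} is needed. We have not optimized the number $25$, and the worst gap in low dimension remains open. So does the worst gap for the rectangular kernel, since our anchors need small positive weights.

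\begin{thebibliography}{99}\small
\bibitem{zhang} H. Zhang, A. C. Berg, M. Maire and J. Malik. SVM-KNN: Discriminative nearest neighbor classification for visual category recognition. In \emph{CVPR}, 2006.
\bibitem{blanzieri} E. Blanzieri and F. Melgani. An adaptive SVM nearest neighbor classifier for remotely sensed imagery. In \emph{IGARSS}, 2006.
\bibitem{gg} R. Ganti and A. Gray. Local support vector machines: Formulation and analysis. arXiv:1309.3699, 2013.
\bibitem{sss} K. Sridharan, S. Shalev-Shwartz and N. Srebro. Fast rates for regularized objectives. In \emph{NIPS}, 2008.
\bibitem{abrw} A. Agarwal, P. L. Bartlett, P. Ravikumar and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inform. Theory}, 58, 2012.
\bibitem{shamir} O. Shamir. The sample complexity of learning linear predictors with the squared loss. \emph{JMLR}, 16, 2015.
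\bibitem{hkl} E. Hazan, T. Koren and K. Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. In \emph{COLT}, 2014.
\bibitem{hable} R. Hable. Universal consistency of localized versions of regularized kernel methods. \emph{JMLR}, 14:153--186, 2013.
\bibitem{ms} M. Meister and I. Steinwart. Optimal learning rates for localized SVMs. \emph{JMLR}, 17, 2016.
\bibitem{bs} I. Blaschzyk and I. Steinwart. Improved classification rates for localized SVMs. \emph{JMLR}, 23, 2022.
\bibitem{kohler} H. K\"ohler. $L_p$- and risk consistency of localized SVMs. \emph{Neurocomputing}, 598:128060, 2024.
\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{fv} V. Feldman and J. Vondr\'ak. Generalization bounds for uniformly stable algorithms. In \emph{NeurIPS}, 2018.
\bibitem{bkz} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.
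\bibitem{liulu} Q. Liu and Z. Lu. A tight lower bound for uniformly stable algorithms. arXiv:2012.13326, 2020.
\bibitem{nn} T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem{bbm} P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. \emph{Ann. Statist.}, 33:1497--1537, 2005.
\bibitem{lv} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.
\end{thebibliography}
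\end{document}
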